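# Global Structal alignment of globular proteins: near-quadratic additive approximation and, under ETH, quasi-polynomial exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two proteins with at most $n$ atoms each, the Structal Alignment Problem asks for the rigid-body displacement and the order-preserving correspondence with the largest Structal score. It is a principal application of Low Order-Value Optimization, whose local methods find critical points. We study the cost of finding the global optimum.

If one protein is globular then, for each fixed $\varepsilon>0$, a randomized algorithm finds an alignment within $\varepsilon n$ of the optimum in $n^2\log^{O(1)}n$ arithmetic operations. The constant factor is exponential in a power of $1/\varepsilon$. For arbitrary proteins with $B$-bit rational coordinates, the exact optimum can be found in time $n^{O(\log n)}B^{O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(\log n)$, even for globular self-avoiding chains with bonds of approximately 3.8 Å. Thus, under ETH, the decision problem is neither polynomially solvable nor NP-hard.

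**Key words:** Low Order-Value Optimization, protein alignment, global optimization, complexity, longest increasing subsequence.

## 1 Introduction

Let $\mathcal P=(P_1,\dots,P_M)$ and $\mathcal Q=(Q_1,\dots,Q_N)$ be sequences of points of $\mathbb R^3$, representing the C$\alpha$ atoms of two proteins in angstroms. Let $n=\max\{M,N\}$. An *alignment* $\Phi$ is a sequence of pairs $(i,j)$ that is strictly increasing in both coordinates. Its Structal score [16] under a rigid-body displacement $D$ is

$$StS(D,\Phi)=\sum_{(i,j)\in\Phi}s(\|P_i-D(Q_j)\|)-\mathrm{gap}(\Phi),\qquad s(d)=\frac{20}{1+d^2/5}. \tag{1}$$

Two consecutive pairs contribute $0$ to $\mathrm{gap}(\Phi)$ if no atom is skipped between them, and $10$ if atoms of exactly one protein are skipped. If atoms of both proteins are skipped, the contribution is $10$ or $20$, depending on the convention. Our results hold for both conventions. The Structal Alignment Problem is

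$$\text{Maximize } F(D)\equiv\max_\Phi StS(D,\Phi). \tag{2}$$

We denote its optimal value by $F_*$.

Andreani, Martínez, Martínez and Yano [1] treat (2) as a Low Order-Value Optimization (LOVO) problem. The function $-F$ is the minimum of exponentially many smooth functions, and Dynamic Programming evaluates it in $O(n^2)$ operations [7]. Their theory shows that the limit points of smooth descent methods are weakly critical. They regard the available global method as unaffordable, and they list global strategies among the subjects for future research.

That global method is due to Kolodny and Linial [10]. For globular proteins it achieves additive error $\delta$ in time $O(n^{10}/\delta^6)$. For an error $\varepsilon$ per atom, this bound becomes $O(n^4/\varepsilon^6)$. The method does not solve (2) exactly. Polynomial exact algorithms are known for the different objective of counting the pairs within a distance threshold, for which Tsukahara and Shibuya [17] obtain $O(n^{13}\log n)$. Li [11] studies the difficulty of alignment under the root mean square deviation. As far as we know, neither a polynomial exact algorithm nor a superpolynomial lower bound has been published for (2).

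We call a protein with $N$ atoms *globular* if its atoms are at least 3.7 Å apart and its diameter is at most $cN^{1/3}$ Å, where $c\ge10$ is a fixed constant. We prove three results.

1. If $\mathcal Q$ is globular, a score of at least $F_*-\varepsilon n$ is obtained with high probability in $2^{\mathrm{poly}(1/\varepsilon)}n^2\log^{O(1)}n$ arithmetic operations (Theorem 2.1). For fixed $\varepsilon$, this is the cost of one local iteration, up to logarithmic factors.
2. For $B$-bit rational coordinates, (2) can be solved exactly in time $n^{O(\log n)}B^{O(1)}$ (Theorem 3.1).
3. Under ETH, exact solution in time $n^{o(\log n)}$ is impossible, even for globular chains with realistic bond lengths and $B=O(\log^2n)$. Moreover, no scheme that is polynomial in $n$ and $B$ has subpolynomial dependence on $1/\delta$ (Theorem 5.1).

The first result uses a grid of displacements, as in [10], and the Saks–Seshadhri estimator for longest increasing subsequences [15]. What we add is a locally computable reduction that removes the gap penalties. It rests on the familiar crossing property of alignment paths [2].

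The second result combines Gusfield's path doubling [8] with sign-pattern counting in the manner of Mulmuley [12]. We claim no novelty for this technique. Enumeration of parametric optima is also used for stochastic shortest paths in [14].

For the third result, we adapt the recursive pattern behind the $n^{\Omega(\log n)}$ lower bounds on the number of parametric shortest paths. These are due to Carstensen [4], Mulmuley and Shah [13] and, for planar graphs, Gajjar and Radhakrishnan [6]. A large number of optimal paths does not by itself imply hardness. We make the paths tie, use them to test a clique, and realize them as alignments of two self-avoiding chains. The representation of planar reachability by two orders comes from dominance drawings [5].

This paper is organized as follows. Section 2 contains the approximation algorithm and Section 3 the exact algorithm. In Section 4 we construct a hard LOVO problem with one variable, and in Section 5 we turn it into a pair of proteins. Final remarks are given in Section 6.

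**Notation.**

- $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.
- A displacement is a map $D(y)=Ry+t$, where $R$ is a rotation.
- $\mathrm{LIS}(X)$ is the length of a longest increasing subsequence of $X$.
- We use ETH through its consequence that 3-SAT with $\mu$ clauses cannot be decided in deterministic time $2^{o(\mu)}$ [9].

## 2 Approximate global alignment in near-quadratic time

In this section $\mathcal Q$ is globular and $1/\varepsilon$ is an integer. About $n^2$ displacements must be examined, so we need to estimate each $F(D)$ while reading very few atoms. We use the following result.

**Proposition 2.1** (Saks and Seshadhri [15]). *Given query access to a sequence $X$ of length $n'$ and $\delta\in(0,1/2)$, one can estimate $\mathrm{LIS}(X)$ within $\delta n'$, with probability at least $3/4$, in time $(1/\delta)^{O(1/\delta)}\log^{O(1)}n'$.*

Fix $D$ and let $\rho=10/\sqrt\varepsilon$. A pair $(i,j)$ is *near* if $\|P_i-D(Q_j)\|\le\rho$. Every other pair scores at most $\varepsilon$. Since the atoms of $\mathcal Q$ are separated, a ball of radius $\rho$ contains at most $\kappa$ of them, for an integer $\kappa=O(\varepsilon^{-3/2})$, $\kappa\ge2$. Define

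$$w=\kappa/\varepsilon^2,\qquad W=w/\varepsilon,$$

and assume for now that $n\ge W$.

Divide the indices of $\mathcal P$ into consecutive *blocks* of length $W$, and those of $\mathcal Q$ into consecutive *cells* of length $w$. The last block and the last cell may be shorter. A cell is *heavy* for a block if they form at least $\varepsilon w$ near pairs. Each block has at most $\kappa W/(\varepsilon w)=w$ heavy cells. A near pair is *retained* if its cell is heavy for its block.

The *diagonal* of $(i,j)$ is $i-j$. Define the *value* of an alignment as the sum of its pair scores, minus $10$ for each change of diagonal between consecutive pairs. Deleting pairs never increases the number of changes. Let $V(D)$ be the largest value of a possibly empty alignment of retained pairs.

**Lemma 2.1.** $V(D)\le F(D)\le V(D)+81\varepsilon n$.

*Proof.* Take an alignment of retained pairs. Between each two consecutive pairs, extend the first one along its diagonal as far as possible. If the two diagonals agree, no gap remains. Otherwise, atoms of only one protein are skipped, at cost $10$. The added scores are positive, which proves the first inequality.

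Now take an alignment that attains $F(D)$. Its pairs that are not near contribute at most $\varepsilon n$. By monotonicity it meets at most $\lceil n/W\rceil+\lceil n/w\rceil\le4n/w$ block–cell rectangles. So its near pairs that are not retained contribute at most $(4n/w)\,20\varepsilon w=80\varepsilon n$. Delete both kinds of pairs. Every remaining change of diagonal contained a gap of the original alignment, and the second inequality follows. □

Fix a block with heavy cells $C_1<\dots<C_r$. Let $S(a,b)$ be the largest value of a possibly empty alignment of retained pairs between this block and $C_a,\dots,C_b$. Put $S(a,a-1)=0$ and

$$g(a,b)=S(a,b)-S(a,b-1)\in[0,20w].$$

**Lemma 2.2.** *If $a\le a'\le b$, then $g(a,b)\le g(a',b)+20$.*

*Proof.* Draw a pair $(i,j)$ as the segment from $(i-1,j-1)$ to $(i,j)$. With horizontal and vertical unit edges, extend an alignment attaining $S(a,b)$ to a monotone path across the block, from the bottom of $C_a$ to the top of $C_b$. In the same way, extend an alignment attaining $S(a',b-1)$ to a path from the bottom of $C_{a'}$ to the bottom of $C_b$.

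The first path starts weakly below the second and ends above it, so they share a lattice point. Exchanging their tails there gives alignments admissible for $S(a,b-1)$ and $S(a',b)$. The sum of the pair scores is unchanged, and at most two changes of diagonal are created. Hence

$$S(a,b)+S(a',b-1)\le S(a,b-1)+S(a',b)+20.$$

This is the assertion. □

We now define a sequence $X_D$, taking the blocks in order. For each block, write *rows* $a=r,r-1,\dots,1$. Row $a$ consists of one *run* for each $b=a,\dots,r$, in this order. The run has $\lfloor g(a,b)\rfloor$ entries, labeled with the cell $C_b$. Entries are compared by the following rules.

- Entries with different cells are ordered as their cells.
- For the same cell, entries of later runs are smaller.
- Within a run, entries increase.

Pad each block to $20w^3$ entries. The padding entries are larger than all the others and decrease along $X_D$. Thus an increasing subsequence uses at most one padding entry, and at most one run for each cell.

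**Lemma 2.3.** *The sequence $X_D$ has length at most $40\varepsilon w^2n$ and satisfies $|\mathrm{LIS}(X_D)-F(D)|=O(\varepsilon n)$. After $O(n\log n)$ preprocessing independent of $D$, any entry can be computed in $\mathrm{poly}(1/\varepsilon)\log n$ operations.*

*Proof.* There are at most $2n/W$ blocks, which gives the length.

Consider an increasing subsequence without padding. Suppose that $C_{a'}$ and $C_{b'}$ are the first and last cells that it uses in some block. Its first entry in that block lies in a row $a\le a'$, and so do all its later entries in the block. By Lemma 2.2, it takes at most

$$\sum_{b=a'}^{b'}\big(g(a',b)+20\big)\le S(a',b')+20w$$

entries from the block. The cell ranges used by different blocks are disjoint and increasing. The alignments attaining the values $S(a',b')$ can therefore be concatenated, at a cost of at most $10$ per block. Since $w=\varepsilon W$, we get $\mathrm{LIS}(X_D)\le V(D)+O(\varepsilon n)$.

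Conversely, take an alignment attaining $V(D)$. Suppose that its first and last cells in some block are $C_a$ and $C_b$. Its part in this block has value at most $20w+S(a+1,b)$. If $a<b$, select the runs of row $a+1$ with cells $C_{a+1},\dots,C_b$. They contain at least $S(a+1,b)-w$ entries. The selected cells are strictly increasing over all the blocks, so $\mathrm{LIS}(X_D)\ge V(D)-O(\varepsilon n)$. Lemma 2.1 now gives the estimate.

Finally, store the atoms of $\mathcal Q$ in a search tree indexed by unit cubes. The near pairs of a block are found by searching around $D^{-1}(P_i)$ for its indices $i$. There are at most $\kappa W$ such pairs, and Dynamic Programming on them gives all the numbers $S(a,b)$. This determines the block's part of $X_D$. □

**Algorithm G.** Let $\Delta=cn^{1/3}$.

**Step 1.** Sample $O(\varepsilon^{-1}\log n)$ atoms of $\mathcal Q$ uniformly and independently.

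**Step 2.** Choose an $(\varepsilon/\Delta)$-net of the rotations and an $\varepsilon$-net of each ball of radius $\rho$ centered at an atom of $\mathcal P$. Let $\mathcal D$ be the set of displacements that use a rotation of the first net and send a sampled atom to a point of one of the other nets.

**Step 3.** For each $D\in\mathcal D$, estimate $\mathrm{LIS}(X_D)$ by Proposition 2.1 with $\delta=1/w^2$. Take the median of $O(\log(n|\mathcal D|))$ independent estimates.

**Step 4.** Select the displacement with the largest estimate. Compute its optimal alignment by Dynamic Programming.

If $n<W$, Step 3 evaluates $F(D)$ directly, in $\mathrm{poly}(1/\varepsilon)$ operations.

**Theorem 2.1.** *Assume that $\mathcal Q$ is globular and $0<\varepsilon\le1$. With probability at least $1-1/n$, one can find $D$ and $\Phi$ with $StS(D,\Phi)\ge F_*-\varepsilon n$ in $2^{\mathrm{poly}(1/\varepsilon)}n^2\log^{O(1)}n$ arithmetic operations.*

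*Proof.* It suffices to show that Algorithm G has error $O(\varepsilon n)$, and then to rescale $\varepsilon$.

The output has nonnegative score, so we may assume that $F_*>2\varepsilon n$. An optimal solution then has at least $\varepsilon n/20$ near pairs. With probability at least $1-1/(2n)$, Step 1 samples an atom of one of them. In that case, some $D\in\mathcal D$ places every atom of $\mathcal Q$ within $2\varepsilon$ of its optimal position. Since $|s'|\le6$, this displacement satisfies $F(D)\ge F_*-12\varepsilon n$.

With probability at least $1-1/(2n)$, all the medians in Step 3 are within $40\varepsilon n$ of their targets. By Lemma 2.3, the selected displacement then has $F(D)\ge F_*-O(\varepsilon n)$.

The number of displacements is

$$|\mathcal D|=O\big(\varepsilon^{-1}\log n\cdot(\Delta/\varepsilon)^3\cdot n(\rho/\varepsilon)^3\big)=\mathrm{poly}(1/\varepsilon)\,n^2\log n.$$

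Each one costs $2^{\mathrm{poly}(1/\varepsilon)}\log^{O(1)}n$ operations, and Step 4 costs $O(n^2)$. □

## 3 Exact alignment in quasi-polynomial time

Here no geometric assumption is made. The coordinates are rational numbers with at most $B$ bits. We use the following standard facts [3]. When the number of variables is fixed, each of these tasks takes time polynomial in the number, the degrees and the coefficient lengths of the input polynomials:

- listing their realizable sign vectors;
- eliminating quantifiers from a formula built from them;
- finding a real algebraic point of a nonempty set defined by such a formula.

The number of realizable sign vectors is polynomial in the number and the degrees alone. Real algebraic numbers can be compared in polynomial time.

Regard the entries of $(R,t)$ as 12 variables. The scores of all alignments are rational functions with the common positive denominator

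$$\Pi(D)=\prod_{i,j}\big(5+\|P_i-D(Q_j)\|^2\big).$$

For pairs $u,v$, write $u\preceq v$ if $u=v$ or if $u$ is strictly smaller in both coordinates. A *table* $\mathcal T$ assigns to each $u\preceq v$ an alignment $\mathcal T(u,v)$ that begins at $u$ and ends at $v$. The *successor of $\mathcal T$ at $D$* assigns to $(u,v)$ the alignment with the largest score at $D$ among

$$\mathcal T(u,u')\cup\mathcal T(u',v),\qquad u\preceq u'\preceq v. \tag{3}$$

Ties are broken by a fixed order on $u'$.

**Algorithm E.**

**Step 1.** Start with the single table $\mathcal T(u,v)=\{u,v\}$.

**Step 2.** Repeat $\lceil\log_2n\rceil$ times: replace each table by its successors at all points of $\mathbb R^{12}$.

**Step 3.** For each entry $\Phi$ of each final table, maximize $StS(D,\Phi)$ over the rigid-body displacements. Return the best solution.

**Theorem 3.1.** *Algorithm E finds a global solution of (2), with $D$ and $F_*$ given by real algebraic numbers, in time $n^{O(\log n)}B^{O(1)}$.*

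*Proof.* Fix $D$ and always take the successor at $D$. The score of the union in (3) is the sum of the two scores minus the score of $u'$. By induction, after $\ell$ rounds the entry $(u,v)$ is optimal among the alignments from $u$ to $v$ with at most $2^\ell+1$ pairs. Thus some entry of a final table attains $F(D)$.

For a fixed nonempty $\Phi$, the pair scores are positive and tend to zero as $\|t\|\to\infty$. So the maxima in Step 3 are attained, and the algorithm is correct.

A successor is determined by the signs of at most $n^8$ differences of scores. After multiplication by $\Pi$, these are polynomials of degree $O(n^2)$ in 12 variables, with coefficients of $(nB)^{O(1)}$ bits. Hence each table has $n^{O(1)}$ successors, which can be listed in time $(nB)^{O(1)}$. There are $n^{O(\log n)}$ tables in total. Each maximization in Step 3 is described by a formula in a fixed number of variables, so it also takes time $(nB)^{O(1)}$. □

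## 4 A hard LOVO problem with one variable

A *grid path* goes from $(0,0)$ to $(T,T)$ by unit moves to the right or upward. Given edge weights $a_e,b_e$, we write $a(\pi),b(\pi)$ for their sums along a path $\pi$. The LOVO problem

$$\text{Minimize }\ \min_\pi\{x^2-2a(\pi)x+b(\pi)\}\quad\text{subject to }x\in\mathbb R$$

has optimal value $\min_\pi\{b(\pi)-a(\pi)^2\}$. We show that this value detects cliques.

**Lemma 4.1.** *Let $H$ be a graph with $p\ge1$ vertices, let $k\ge2$, and put $Z=3^kp$. In time $Z^{O(1)}$ one can construct an integer $T$ with $Z\le T\le Z^{O(1)}$, rational edge weights, and a rational $\gamma$ with $Z^{-O(k)}\le\gamma\le1$, such that*

$$\min_\pi\{b(\pi)-a(\pi)^2\}\ \begin{cases}=0&\text{if $H$ has a clique of size $k$,}\\ \ge\gamma&\text{otherwise.}\end{cases}$$

*The weights have absolute value at most $Z^{O(1)}$. They and $\gamma$ have $O(k\log Z)$ bits.*

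*Proof.* Label vertex $i$ by $i+2pi^2$, and let $\nu=p+2p^3$. The sum of the labels of $i$ and $i'$ determines $i+i'$ and $i^2+i'^2$. Hence it determines the multiset $\{i,i'\}$.

*The variables.* Define words by

$$U_0=\emptyset,\qquad U_l=U_{l-1}\ l^+\ U_{l-1}\ l^-\ U_{l-1}.$$

The word $U_k$ has $m=3^k-1$ letters. Its $r$-th letter has a level $l(r)$ and a sign $\sigma_r=\pm1$. Let $m_l$ be the number of letters of level $l$. Give each letter a variable $z_r\in\{0,\dots,\nu\}$, and put

$$y_0=0,\qquad y_r=y_{r-1}+\sigma_rz_r.$$

Let $\bar z_l$ and $\mathrm{Var}_l$ be the mean and the variance of the variables of level $l$. A level is *constant* if all its variables are equal.

For $j<l(r)$, let $r'$ and $r''$ be the nearest letters of level $j$ before and after $r$. By the recursive definition, the letters strictly between $r'$ and $r''$ are a copy of $U_{j-1}$, the letter $r$, and another copy of $U_{j-1}$. Define

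$$E_{r,j}=\sigma_r\,(y_{r''-1}z_{r''}-y_{r'}z_{r'}).$$

If levels $1,\dots,j$ are constant, the signed sum over each copy of $U_{j-1}$ vanishes. Then $y_{r''-1}-y_{r'}=\sigma_rz_r$, and so

$$E_{r,j}=z_r\bar z_j. \tag{4}$$

This holds whatever the values at the higher levels.

*The quadratic form.* Let $K=6k^2m^3\nu^2$ and define

$$a(z)=\sum_{l=1}^kK^{-l}\bar z_l,\qquad b_0(z)=\sum_{l=1}^k\frac1{m_l}\sum_{r:\,l(r)=l}\Big(K^{-2l}z_r^2+2\sum_{j<l}K^{-l-j}E_{r,j}\Big).$$

Writing $\bar E_{l,j}$ for the mean of $E_{r,j}$ over level $l$, we have

$$b_0(z)-a(z)^2=\sum_lK^{-2l}\mathrm{Var}_l+2\sum_{j<l}K^{-l-j}(\bar E_{l,j}-\bar z_l\bar z_j). \tag{5}$$

If all levels are constant, (5) vanishes.

Otherwise, let $q$ be the first nonconstant level. By integrality, $\mathrm{Var}_q\ge1/m^2$. By (4), the terms of the second sum with $j<q$ vanish. The other terms have $l+j\ge2q+1$ and $|\bar E_{l,j}-\bar z_l\bar z_j|\le3m\nu^2$. Hence

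$$b_0(z)-a(z)^2\ge K^{-2q}\Big(\frac1{m^2}-\frac{3k^2m\nu^2}{K}\Big)\ge\gamma\equiv\frac{K^{-2k}}{2m^2}.$$

*The clique test.* Suppose that all levels are constant, with values $x_1,\dots,x_k$. At the first letter $r$ of level $l$ we have $y_r=x_l$. For $j<l$, at the next letter $r$ of level $j$ we have $y_r=x_l+x_j$.

Define $b(z)$, for all $z$, by adding penalties to $b_0(z)$. At each position of the first kind, add $1$ if $y_r$ is not a vertex label. At each position of the second kind, add $1$ if $y_r$ is not the sum of the labels of two adjacent vertices. Then $b(z)-a(z)^2=0$ if all levels are constant and their values label a clique of size $k$. In every other case $b(z)-a(z)^2\ge\gamma$.

*Separation of variables.* We have

$$y_{r-1}z_r=\tfrac{\sigma_r}2(y_r^2-y_{r-1}^2-z_r^2),\qquad y_rz_r=\tfrac{\sigma_r}2(y_r^2-y_{r-1}^2+z_r^2).$$

Substituting these identities gives

$$b(z)=\sum_{r=1}^m\theta_rz_r^2+\sum_{r=1}^m\psi_r(y_r) \tag{6}$$

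for explicit numbers $\theta_r$ and functions $\psi_r$. A letter $r$ of level $j$ serves as a neighboring letter at most once for each letter of a higher level. Therefore

$$\theta_r\ge\frac{K^{-2j}}{m_j}-\sum_{l>j}K^{-l-j}\ge K^{-2j}\Big(\frac1m-\frac kK\Big)>0.$$

*The grid.* Let $T=m\nu$. Divide the first $T$ moves of a grid path into $m$ batches of $\nu$ moves. In batch $r$, mark the upward moves if $\sigma_r=1$, and the rightward moves if $\sigma_r=-1$. Let $z_r$ be the number of marked moves in this batch.

If the $i$-th move of batch $r$ is marked, give its edge the weights

$$a_e=K^{-l(r)}/m_{l(r)},\qquad b_e=(2i-1)\theta_r.$$

All other weights are initially zero. The height of the path after batch $r$ is $y_r+\nu\,|\{r_1\le r:\sigma_{r_1}=-1\}|$, so the node reached determines $y_r$. Add $\psi_r(y_r)$ to the weight $b_e$ of each edge entering that node.

Now $a(\pi)=a(z)$. Since $\theta_r>0$, (6) gives $b(\pi)\ge b(z)$, with equality when the marked moves come first in every batch. Every $z$ arises from such a path. This proves the assertion about the minimum. The size bounds follow from $m,\nu,K\le Z^{O(1)}$. □

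## 5 Hard pairs of proteins

We now realize the problem of Lemma 4.1 as an instance of (2). Both proteins will be self-avoiding walks on a cubic lattice, and then $\mathcal Q$ will be slightly perturbed. The unit of length in the construction is 3.8 Å. Thus a pair at distance $d$ scores $20/(1+\lambda d^2)$, where $\lambda=2.888$.

One difficulty is that distant pairs also have positive scores, much larger than the differences we want to detect. We arrange that, at each gap of an intended alignment, only one protein skips atoms. There is then no room for additional pairs.

### 5.1 The two chains

Let $\Lambda=c_1T^4$, where $c_1$ is a sufficiently large even constant. For $0\le i,j\le T$, put $o_{ij}=\Lambda(2i+j,\ i+2j,\ 0)$. We define the following sequences of lattice points, called *tracks*.

- The *core* $c_{ij}$ starts at $o_{ij}$, takes $\Lambda$ steps in the positive $x$ direction, and then takes $\Lambda$ steps in the positive $y$ direction. It includes both ends.
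- For $i<T$, the *link* $h_{ij}$ consists of the $\Lambda-1$ points strictly between the end of $c_{ij}$ and $o_{i+1,j}$.
- For $j<T$, the *link* $v_{ij}$ consists of the $\Lambda-1$ points strictly between the end of $c_{ij}$ and $o_{i,j+1}$.

The tracks are disjoint and run along edges of the *coarse lattice* $\Lambda\mathbb Z^2\times\{0\}$. Cores represent the nodes of the grid of Section 4, and links represent its edges.

Both proteins traverse every track, grouped into *strands*. For $j=0,\dots,T$, the protein $\mathcal P$ traverses the strand

$$c_{0j}\,h_{0j}\,c_{1j}\,h_{1j}\cdots c_{Tj}$$

and then, if $j<T$, the separate strands $v_{Tj},\dots,v_{0j}$. For $i=0,\dots,T$, the protein $\mathcal Q$ traverses the strand

$$c_{i0}\,v_{i0}\,c_{i1}\,v_{i1}\cdots c_{iT}$$

and then, if $i<T$, the separate strands $h_{iT},\dots,h_{i0}$.

Consecutive strands are joined by *connectors*. The $q$-th connector of $\mathcal P$ rises vertically from the end of a strand to height $\Lambda+q$, runs horizontally, and descends to the beginning of the next strand. All the vertical parts stand over points with $x\in\Lambda\mathbb Z$ and with $y$ within $1$ of $\Lambda\mathbb Z$. Apart from its first and last steps, the horizontal part follows a shortest route along the lines $x\in\Lambda\mathbb Z+1$, $x>0$, and $y=\Lambda/2$. Hence the connectors are disjoint. Those of $\mathcal Q$ are defined in the same way, with negative heights and with $x$ and $y$ exchanged. There are $O(T^2)$ connectors, each of length $O(T\Lambda)$.

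Finally, both proteins begin with the same *prefix*, made of a cube and a tail. The cube has side $2L$, lies in $x\le-\Lambda$, $|z|\le L$, and has $(-\Lambda,0,0)$ as the midpoint of a vertical edge. We traverse its $(2L+1)^2$ vertical rows so that consecutive rows are adjacent and have opposite directions. We start at the middle of the first row and stop at the middle of the last row, which is $(-\Lambda,0,0)$. The tail continues along the $x$-axis toward $o_{00}$. Since the number of rows is odd, the $z$-coordinates of the prefix sum to zero. We regard the prefix as part of the track $c_{00}$.

Let $G=O(T^3\Lambda)$ bound the number of atoms of each protein outside the cube. Take $L=c_2G$, with $c_2$ a sufficiently large integer constant. Both proteins are self-avoiding lattice walks with at least $8L^3$ atoms and diameter at most $5L$. Hence they are globular, and $T\le n\le T^{O(1)}$.

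For a grid path $\pi$, let $\Phi_\pi$ pair each atom on the tracks of $\pi$ with its *twin*, the atom of the other protein at the same lattice point. Two successive tracks of $\pi$ are consecutive in one protein. In the other they occur in the same order, separated by at least a connector. So $\Phi_\pi$ is an alignment with $4T$ gaps, each costing $10$. Its number $n_0$ of pairs does not depend on $\pi$. Put

$$S_0=20n_0-40T.$$

**Lemma 5.1.** *Tracks that occur in the same order in both proteins lie on a common grid path.*

*Proof.* Represent $c_{ij}$, $h_{ij}$ and $v_{ij}$ by $(i,j)$, $(i+\frac12,j)$ and $(i,j+\frac12)$. The second coordinate is nondecreasing along $\mathcal P$, and the first is nondecreasing along $\mathcal Q$. Two such points that are ordered in both coordinates are joined by a monotone grid path, unless they share a half-integer coordinate. In that case the two proteins list the tracks in opposite orders. Concatenating the paths between successive tracks proves the lemma. □

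In the next two lemmas, the atoms of $\mathcal Q$ outside the cube may be moved by at most $10^{-3}$ from their lattice points.

**Lemma 5.2.** *If $StS(D,\Phi)\ge S_0-1$, then every $D(Q_j)$ is within $0.05$ of the lattice point of $Q_j$.*

*Proof.* Let $n_c$ be the number of atoms in the cube. We have $S_0-1\ge20n_c$, so $\Phi$ has between $n_c$ and $n_c+G$ pairs. Each protein thus has at most $G$ unmatched atoms, and $|i-j|\le G$ for every $(i,j)\in\Phi$. Moreover,

$$\sum_{(i,j)\in\Phi}\big(20-\text{score of }(i,j)\big)+\mathrm{gap}(\Phi)\le20G.$$

So there are at most $2G$ gaps, and only $O(G)$ pairs have distance greater than $10^{-3}$.

Group the complete rows of the cube of $\mathcal Q$ into consecutive couples, leaving out one row. Call a couple *clean* if all its atoms are matched within distance $10^{-3}$ and no gap occurs among them. All but $O(G)$ couples are clean.

On a clean couple, $i-j$ has a constant value $q$ with $|q|\le G\le L$. The two atoms at height zero are at distance $1$. Their partners lie in the same two rows, at heights $q$ and $-q$. Hence $\sqrt{1+4q^2}\le1.002$, and $q=0$. Therefore $D$ moves every point of a clean couple by at most $10^{-3}$.

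For large $c_2$, these points make up at least 99% of the lattice points of the cube. For each coordinate direction, two of them differ by exactly $L$ steps in that direction. Each column of $R-I$ therefore has norm at most $0.002/L$. Every lattice point used by $\mathcal Q$ differs from a point of a clean couple by at most $3L$ in each coordinate. So $D$ moves it by at most $0.001+9\cdot0.002$. Adding the perturbation proves the lemma. □

**Lemma 5.3.** *If $StS(D,\Phi)\ge S_0-1$, then $\Phi=\Phi_\pi$ for some grid path $\pi$.*

*Proof.* By Lemma 5.2, a pair that does not consist of twins has distance at least $0.95$, and so scores at most $6$.

Call a pair *stray* if its two atoms do not belong to the same track. Every stray pair contains an atom outside the prefix. Of these atoms, $O(T^2\sqrt\Lambda)$ have lattice points within $\sqrt\Lambda$ of the coarse lattice.

Each of the other $O(T^3\Lambda)$ atoms is at unperturbed distance at least $\sqrt\Lambda-1$ from every possible stray partner. Indeed, an atom on a track is that far from the other coarse edges and from the connectors. An atom on a connector is that far from the plane $z=0$, and the other protein's connectors are on the opposite side. All these atoms have $x\ge0$, so they are at distance at least $\Lambda$ from the cube. The total score of the stray pairs is thus

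$$O(T^2\sqrt\Lambda)+O(T^3\Lambda)\cdot O(1/\Lambda)\le\Lambda$$

when $c_1$ is large.

By Lemma 5.1, the tracks containing the remaining pairs lie on a grid path $\pi$. If some track of $\pi$ contained no matched twins, we would have

$$StS(D,\Phi)\le20n_0-14(\Lambda-1)+\Lambda<S_0-1.$$

So we can choose a pair of matched twins in each of the $4T+1$ tracks of $\pi$.

Between two successive chosen pairs, one protein contains exactly the intervening atoms of $\pi$. Designate these atoms. The other protein contains strictly more atoms, so $\Phi$ has a gap there. Designate also the atoms of $\mathcal P$ in the chosen pairs, before the first chosen pair, and after the last. Since $\mathcal P$ begins with $c_{00}$ and ends with $c_{TT}$, there are exactly $n_0$ designated atoms. Every pair of $\Phi$ contains one of them, and $\mathrm{gap}(\Phi)\ge40T$.

If some designated atom were not matched to its twin, the score would be at most $S_0-14$. Hence all of them are matched to their twins, and $\Phi=\Phi_\pi$. □

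### 5.2 Encoding the weights

Let $Y_\pi$ be the set of the $n_0$ lattice points matched by $\Phi_\pi$, and let $g_\pi$ be its centroid. After the common prefix, $Y_\pi$ is a walk of fixed length in the plane $z=0$, along which $x+y$ increases by one at each step. Consequently, all the centroids lie on one line in the plane $z=0$, with direction

$$f=(1,-1,0).$$

Fix one of the centroids, $g_0$. We will perturb $\mathcal Q$ so that, for each $\pi$, the best least-squares displacement is a translation along $f$.

Consider the link representing a grid edge $e$. Let $\xi$ be its unit direction and let $\zeta$ be a unit normal in the plane $z=0$. Take five consecutive lattice points $p_1,\dots,p_5$ of the link, and move the corresponding atoms of $\mathcal Q$ by

$$\eta a_ef,\qquad\eta\tau_e\zeta,\qquad-\eta\tau_e\zeta,\qquad\eta\omega_e\xi,\qquad-\eta\omega_e\xi.$$

Write $u(y)$ for the perturbation at $y$, which is zero at all other points. The parameters are chosen as follows.

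- The rational number $\tau_e$ solves $a_e(p_1-g_0)\times f+\tau_e(p_2-p_3)\times\zeta=0$. Both cross products are vertical, and the second is a unit vector, so the solution exists.
- The positive integer $\beta\le Z^{O(1)}$ satisfies $b_e+\beta\ge n_0(a_e^2+\tau_e^2)$ for all $e$.
- The rational number $\omega_e$ is obtained by rounding a square root, so that

$$\big|n_0(a_e^2+\tau_e^2+\omega_e^2)-(b_e+\beta)\big|\le\frac{\gamma}{16T}. \tag{7}$$

- Finally, $\eta=Z^{-c_3k}$, with $c_3$ a sufficiently large integer constant.

All these numbers have $O(k\log Z)$ bits. The perturbations have norm at most $\eta Z^{O(1)}\le10^{-3}$, where the exponent does not depend on $c_3$. Put $A=40\lambda\eta^2/n_0$. For large $c_3$ we also have $A(2T\beta+\gamma)<1$.

**Lemma 5.4.** *For every grid path $\pi$,*

$$\Big|\max_DStS(D,\Phi_\pi)-S_0+A\big(2T\beta+b(\pi)-a(\pi)^2\big)\Big|\le\frac{A\gamma}4.$$

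*Proof.* All sums are over $y\in Y_\pi$. By construction,

$$\sum u(y)=\eta a(\pi)f,\qquad\sum(y-g_0)\times u(y)=0.$$

Since $g_\pi-g_0$ is parallel to $f$, it follows that

$$\sum(y-g_\pi)\times u(y)=0. \tag{8}$$

We first minimize $\Sigma(D)=\sum\|y-D(y+u(y))\|^2$. For a given rotation, the optimal translation matches the centroids. The optimal rotation then maximizes $\operatorname{tr}(RC)$, where

$$C=\sum(y-g_\pi)(y-g_\pi)^T+\sum u(y)(y-g_\pi)^T.$$

By (8), $C$ is symmetric. Because of the cube, the eigenvalues of the first sum are at least $1$. The second sum has norm at most $\eta Z^{O(1)}<1$. So $C$ is positive definite and $R=I$ is optimal. The minimum of $\Sigma$ is therefore

$$\Sigma_\pi=\sum\|u(y)\|^2-\frac1{n_0}\Big\|\sum u(y)\Big\|^2.$$

Since $\|f\|^2=2$ and $\pi$ has $2T$ edges, (7) gives

$$\big|20\lambda\Sigma_\pi-A\big(2T\beta+b(\pi)-a(\pi)^2\big)\big|\le A\gamma/8. \tag{9}$$

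Now we return to the Structal score. A pair at distance $d$ loses $20\lambda d^2/(1+\lambda d^2)$ relative to $20$, and every pair satisfies $d^2\le\Sigma(D)$. Thus, for all $D$,

$$\frac{20\lambda\Sigma(D)}{1+\lambda\Sigma(D)}\le S_0-StS(D,\Phi_\pi)\le20\lambda\Sigma(D).$$

Both bounds increase with $\Sigma(D)$. So the smallest loss differs from $20\lambda\Sigma_\pi$ by at most

$$20\lambda^2\Sigma_\pi^2\le A\eta^2Z^{O(1)}.$$

Since $\gamma\ge Z^{-O(k)}$, this is at most $A\gamma/8$ for large $c_3$. Together with (9), this proves the lemma. □

### 5.3 The lower bound

The *decision version* of (2) asks whether $F_*\ge\Theta$ for a given rational number $\Theta$.

**Theorem 5.1.** *Assume ETH. Consider pairs of globular proteins whose consecutive atoms are between 3.79 Å and 3.81 Å apart, and whose rational coordinates have $O(\log^2n)$ bits. On this class:*

1. *No deterministic algorithm solves the decision version, with a threshold of $O(\log^2n)$ bits, in time $n^{o(\log n)}$.*
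2. *No deterministic algorithm, given $\delta\in(0,1)$, computes $F_*$ within additive error $\delta$ in time $n^{O(1)}(1/\delta)^{o(1)}$.*

*Proof.* Take a 3-SAT formula with $\mu\ge2$ clauses. Divide them into $k=\lceil\sqrt\mu\rceil$ groups of at most $k$ clauses. A vertex of $H$ is a group together with a noncontradictory choice of one literal from each of its clauses. Two vertices are adjacent if they belong to different groups and their choices are compatible. The formula is satisfiable if and only if $H$ has a clique of size $k$. We may assume that $H$ has a vertex, since otherwise the formula is unsatisfiable.

Apply Lemma 4.1 and the construction above. Since $H$ has at most $k3^k$ vertices, both $\log Z$ and $\log n$ are of order $\sqrt\mu$. The construction takes time $2^{O(\sqrt\mu)}$, and its numbers have $O(k\log Z)=O(\log^2n)$ bits. The perturbation changes each distance by less than $0.01$ Å, so the proteins belong to the stated class.

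Let $\Theta=S_0-A(2T\beta+\gamma/2)$. If the formula is satisfiable, Lemmas 4.1 and 5.4 give

$$F_*\ge\Theta+A\gamma/4.$$

If it is unsatisfiable, the same lemmas bound the score of every $\Phi_\pi$ by $\Theta-A\gamma/4$. By Lemma 5.3, every other alignment scores less than $S_0-1$, which is smaller still. Hence

$$F_*\le\Theta-A\gamma/4.$$

An algorithm as in item 1 would decide the formula in time $2^{o(\mu)}$. So would an algorithm as in item 2, applied with $\delta=A\gamma/8\ge2^{-O(\mu)}$. Both contradict ETH. □

**Corollary 5.1.** *Under ETH, the decision version of the Structal Alignment Problem belongs to NP, does not belong to P, and is not NP-hard.*

*Proof.* An alignment $\Phi$ is a certificate, because the existence of $D$ with $StS(D,\Phi)\ge\Theta$ can be decided in polynomial time, as in Section 3. By Theorem 5.1, the problem is not in P. If it were NP-hard, Theorem 3.1 would solve 3-SAT in quasi-polynomial time, contradicting ETH. □

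## 6 Final remarks

For globular proteins, the cost of global alignment depends sharply on the required accuracy. A fixed error per atom can be achieved in near-quadratic time. The exact optimum takes time $n^{O(\log n)}$ for coordinates of polynomial length and, under ETH, this order of the exponent is optimal. In particular, under ETH, no deterministic polynomial-time choice of initial points makes a polynomial-time LOVO method exact on all instances.

These are asymptotic results. The dependence on $\varepsilon$ makes Algorithm G impractical as stated, and we have not implemented it. The hard instances have realistic bond lengths and packing, but their difficulty lies in perturbations far below experimental resolution. They do not conflict with the good practical behavior reported in [1].

We leave the following questions open.

- Can near-quadratic time be obtained with polynomial dependence on $1/\varepsilon$?
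- Can it be obtained when neither protein is globular?
- Is exact alignment polynomial for globular proteins whose coordinates have a fixed number of decimal places?

## References

[1] R. Andreani, J. M. Martínez, L. Martínez and F. Yano. Low Order-Value Optimization and applications, *Journal of Global Optimization* 43, pp. 1–22 (2009).

[2] A. Apostolico, M. J. Atallah, L. L. Larmore and S. McFaddin. Efficient parallel algorithms for string editing and related problems, *SIAM Journal on Computing* 19, pp. 968–988 (1990).

[3] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[4] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[5] G. Di Battista, R. Tamassia and I. G. Tollis. Area requirement and symmetry display of planar upward drawings, *Discrete & Computational Geometry* 7, pp. 381–401 (1992).

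[6] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs, *Proceedings of FOCS* (2019). arXiv:1811.05115.

[7] O. Gotoh. An improved algorithm for matching biological sequences, *Journal of Molecular Biology* 162, pp. 705–708 (1982).

[8] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[9] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* 63, pp. 512–530 (2001).

[10] R. Kolodny and N. Linial. Approximate protein structural alignment in polynomial time, *Proceedings of the National Academy of Sciences USA* 101, pp. 12201–12206 (2004).

[11] S. C. Li. The difficulty of protein structure alignment under the RMSD, *Algorithms for Molecular Biology* 8, article 1 (2013).

[12] K. Mulmuley. Lower bounds in a parallel model without bit operations, *SIAM Journal on Computing* 28, pp. 1460–1509 (1999).

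[13] K. Mulmuley and P. Shah. A lower bound for the shortest path problem, *Journal of Computer and System Sciences* 63, pp. 253–267 (2001).

[14] E. Nikolova, J. A. Kelner, M. Brand and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization, *Proceedings of ESA*, pp. 552–563 (2006).

[15] M. Saks and C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time, *SIAM Journal on Computing* 46, pp. 774–823 (2017).

[16] S. Subbiah, D. V. Laurents and M. Levitt. Structural similarity of DNA-binding domains of bacteriophage repressors and the globin core, *Current Biology* 3, pp. 141–148 (1993).

[17] M. Tsukahara and T. Shibuya. Theoretically and practically faster algorithms for protein structure alignment, *Proceedings of WABI*, LIPIcs 390, article 7 (2026).
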